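# Sharp Bounds for Weighted and Layered Least Squares Solutions in Terms of the Effective Ranks of the Layers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A=[A_1;\ldots;A_p]$ be an $m\times n$ matrix of full column rank without zero rows, and fix positive definite diagonal matrices $D_1,\ldots,D_p$. We study the minimizers of $\sum_i d_i^2\|D_i(A_ix-b_i)\|^2$ for all $d>0$, together with their limits, which include the *layered least squares (LLS)* solutions. In the LLS method, the $i$-th layer determines an integer number of the unknowns. The trace $\rho_i$ of the $i$-th diagonal block of the map $b\mapsto Ax$ extends this integer to all weights. We ask how far apart two solutions can be when these *effective ranks* are close, and prove that
$$\|x-x'\|\le \tfrac12\,\kappa\,\Delta\,\|\rho-\rho'\|_1,\qquad \kappa=\min\{n,\ m-n,\ p-1,\ \bar\chi_A^2/2\}.$$
Here $\Delta$ is the diameter of the set of basic solutions, and $\chi_A,\bar\chi_A$ denote the usual condition numbers of $A$. No gap between the weights is assumed. The factor $\min\{n,m-n,p-1\}$ is the best possible for all $m>n$ and $2\le p\le m$. The resulting Lipschitz constants $\frac12\chi_A\bar\chi_A^2\|b\|$ and $\frac12\bar\chi_A^3\|b\|$ in the variable and residual spaces involve no dimension, and their exponents are optimal when all block partitions are allowed. The proof combines the negative association of random bases with the inequality $\bar\chi_A\ge\sqrt m$, which we establish for every indecomposable matrix.

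## 1 Introduction

Let $A=[A_1;\ldots;A_p]\in\Re^{m\times n}$ have linearly independent columns and no zero row, let $b=[b_1;\ldots;b_p]$, and fix positive definite diagonal matrices $D_1,\ldots,D_p$. Each $d\in\Re^p_{++}$ defines a weighted least squares (WLS) problem
$$\min_x\ \sum_{i=1}^p d_i^2\,\|D_i(A_ix-b_i)\|^2. \tag{1}$$
Its solution is $X(d)b$, where
$$X(d)=(A^TWA)^{-1}A^TW,\qquad W=\mathrm{diag}(d_1^2D_1^2,\ldots,d_p^2D_p^2).$$
We write $\mathcal X$ for the closure of $\{X(d):d>0\}$. Norms are Euclidean or spectral unless stated otherwise.

The layered least squares (LLS) method minimizes the terms of (1) one after another, each over the minimizers of the preceding ones. Vavasis and Ye [14] introduced it and showed that it is the limit of (1) as all the ratios $d_i/d_{i+1}$ tend to infinity. Thus $\mathcal X$ contains the LLS operators for all orders of the blocks, including those in which several blocks form one layer. If every block is a single row, so that $p=m$, then $\mathcal X$ contains every WLS and every LLS operator of $A$.

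Kitahara and Tsuchiya [9] estimated the speed of this convergence in terms of the gap $g$ between the weights of consecutive layers. Their bounds are $O(\chi_A\bar\chi_A^{2(p+1)}g^{-2}\|b\|)$ for the solutions and $O(\bar\chi_A^{2p+3}g^{-2}\|b\|)$ for the residuals. The condition numbers $\chi_A$ and $\bar\chi_A$ are recalled in Section 3. Wei [15] had also proved closeness to the limit for widely separated weights.

The gap compares a WLS solution only with its own limit, and even there it can miss the actual distance. For $A_1=[1;1]$, $A_2=[1]$, $D_1=\mathrm{diag}(M,1)$, $D_2=1$ and $d=(1,1)$, the gap stays equal to one as $M\to\infty$, while the distance tends to zero. We look for a quantity that measures the distance between any two members of $\mathcal X$.

The block lower-triangular form used in [9] suggests one. Its column blocks have widths
$$r_i=\mathrm{rank}[A_1;\ldots;A_i]-\mathrm{rank}[A_1;\ldots;A_{i-1}],$$
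and the LLS method determines $r_i$ unknowns at its $i$-th step. For $X\in\mathcal X$, we define the *effective rank* $\rho_i(X)$ of the $i$-th layer as the trace of the $i$-th diagonal block of $AX$. In statistical terms, it is the sum of the leverages of the rows of $A_i$. For the LLS operator, this diagonal block is a projector of rank $r_i$ by [9, Proposition 2.1], so $\rho_i=r_i$. Our question is the following.

> How far apart can two weighted or layered solutions be, given the difference of their $p$ effective ranks?

The closest earlier result is due to Holmes [8, Lemma 4.1] and concerns the case $p=m$. He shows that the leverages determine the operator. He also shows that the underlying distribution on bases is a Lipschitz function of the leverages, with some finite constant depending on the family of bases. For general maximum entropy distributions, Straszak and Vishnoi [12] proved a quantitative stability bound. It is of square-root order in the difference of the marginals and depends on the bit size of the data.

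Two related results concern other quantities. Anari, Haqi and Ma [1] obtain an absolute Lipschitz constant for the maximum entropy distributions on all $n$-subsets of a set. Hamilton and Moitra [7] bound the Euclidean displacement of a frame that is rescaled to have equal leverages.

We prove the following.

1. On all of $\mathcal X$, the solution is a Lipschitz function of the effective ranks, with the constant given in the abstract (Theorem 4.2). A reverse inequality also holds. Hence the computable number $\sum_i|\rho_i-r_i|$ bounds the distance between the WLS and LLS residual operators from both sides.

2. The distribution on bases is a Lipschitz function of the effective ranks in the $\ell_1$ norms, with constant $\min\{n,m-n,p-1\}$ (Theorem 4.1). For these distributions, this makes the constant of [8] explicit and replaces the square root in [12] by a linear bound.

3. Every indecomposable matrix satisfies $\bar\chi_A\ge\sqrt m$ (Theorem 3.1). This removes the dimensions and the number of layers from the bounds on the solutions.

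4. The factor $\min\{n,m-n,p-1\}$ is optimal for all $m>n$ and $2\le p\le m$. The powers of $\bar\chi_A$ are optimal already for blocks of at most two rows (Theorem 5.1). All the extremal examples compare a WLS solution with its LLS limit.

Section 2 expresses the solutions and the effective ranks as expectations over a random basis. Section 3 treats the condition numbers. Section 4 proves the Lipschitz bounds, and Section 5 gives the examples.

## 2 Random bases and the effective ranks

### 2.1 The Distribution on Bases

Let $E_i\subseteq\{1,\ldots,m\}$ index the rows of $A_i$. A *basis* is a set $B$ of $n$ row indices for which the submatrix $A_B$ is nonsingular. Its *basic solution* is $x_B=A_B^{-1}b_B$, and $X_B$ denotes the operator $b\mapsto x_B$. Put
$$\mu_d(B)=\frac{\det(A_B)^2\prod_{e\in B}W_{ee}}{\det(A^TWA)},\qquad N(B)=(|B\cap E_1|,\ldots,|B\cap E_p|).$$
By the Cauchy–Binet formula, $\mu_d$ is a probability distribution. We abbreviate $\rho(X(d))$ to $\rho(d)$.

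A random set $B$ is *negatively associated* if $\mathrm{Cov}(f(B\cap S),f'(B\cap S'))\le0$ whenever $S,S'$ are disjoint and $f,f'$ are nondecreasing with respect to inclusion.

**Proposition 2.1** *Let $B$ have distribution $\mu_d$. Then:*

*(a) $X(d)=\mathbb E\,X_B$ and $\rho(d)=\mathbb E\,N(B)$;*

*(b) $B$ is negatively associated.*

Proof. The first formula in (a) is the classical representation of a WLS solution [3, 4]. The second follows because the diagonal of $AX_B$ is the indicator vector of $B$. For (b), note that $\mu_d$ is the determinantal measure of the orthogonal projector onto $\mathrm{Im}(W^{1/2}A)$. Every such measure is negatively associated, as Lyons [10, Section 6] proved by the method of Feder and Mihail [5]. □

In particular, $\mathcal X$ is compact and $\sum_i\rho_i(X)=n$ on $\mathcal X$.

### 2.2 Paths with Linearly Varying Effective Ranks

Let $\mathcal Q$ be the convex hull of the vectors $N(B)$, and let $V$ be the linear space parallel to its affine hull. With $\xi_i=2\log d_i$, the probability $\mu_d(B)$ is proportional to a fixed positive mass times $\exp(\xi^TN(B))$. Hence it depends only on the orthogonal projection of $\xi$ onto $V$.

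The mean value parametrization of exponential families [2, Chapter 9] states that $\xi\mapsto\mathbb E\,N(B)$ is a bijection from $V$ onto the relative interior of $\mathcal Q$. Its derivative is the covariance matrix of $N(B)$, which is positive definite on $V$. So the inverse is smooth.

**Proposition 2.2** *Let $d,d'>0$ and $\delta=\frac12\|\rho(d)-\rho(d')\|_1$. There is a smooth path $d(s)>0$, $0\le s\le1$, with $\mu_{d(0)}=\mu_d$ and $\mu_{d(1)}=\mu_{d'}$, that has the following properties. For fixed $s$, put*
$$h_e=2\,\frac{d}{ds}\log d_i(s)\quad(e\in E_i),\qquad H=\sum_{e\in B}h_e,\qquad N_\theta=|\{e\in B:h_e\ge\theta\}|.$$
*Then, under $\mu_{d(s)}$, every function $f$ of the basis and every real $\theta$ satisfy*
$$\frac{d}{ds}\,\mathbb E f=\mathrm{Cov}(f,H), \tag{2}$$
$$\mathrm{Cov}(H,N_\theta)\le\delta. \tag{3}$$

Proof. The relative interior of $\mathcal Q$ is convex, so we can choose the path with $\rho(d(s))=(1-s)\rho(d)+s\rho(d')$. The derivative of $\log\mu_{d(s)}(B)$ is $H-\mathbb EH$, which gives (2).

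The set $\{e:h_e\ge\theta\}$ is a union of blocks $E_i$, $i\in J$. Applying (2) to $f=\sum_{i\in J}|B\cap E_i|$, we get
$$\mathrm{Cov}(H,N_\theta)=\sum_{i\in J}\bigl(\rho_i(d')-\rho_i(d)\bigr).$$
This is at most $\delta$, because the entries of $\rho(d')-\rho(d)$ sum to zero. □

## 3 Condition Numbers and the Size of a Matrix

We use the condition numbers in the form
$$\chi_A=\max_B\|A_B^{-1}\|,\qquad \bar\chi_A=\max_B\|AA_B^{-1}\|,$$
where $B$ ranges over the bases; see [9, Section 3] and [13].

**Definition 3.1** *The matrix $A$ is* decomposable *if its rows can be split into two nonempty sets so that $\mathrm{Im}\,A$ is the sum of two subspaces, one supported on each set. Otherwise it is* indecomposable.

By splitting repeatedly, we obtain a partition of the rows into *components* $C$ and a nonsingular matrix $G$ with the following property. Up to a row permutation, $AG^{-1}$ is block diagonal, with indecomposable blocks $A^C\in\Re^{m_C\times n_C}$ of full column rank. The components need not respect the layers. The block diagonal form gives the next facts at once.

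**Proposition 3.1** *(a) The bases of $A$ are the unions of one basis from each $A^C$.*

*(b) Under $\mu_d$, the sets $B\cap C$ are independent.*

*(c) The vector $x_B$ is a sum over $C$ of vectors that depend only on $B\cap C$.*

*(d) $\bar\chi_A=\max_C\bar\chi_{A^C}$.*

We now show that $\bar\chi_A$ limits the size of every component.

**Theorem 3.1** *If $A$ is indecomposable, then $\bar\chi_A^2\ge m$.*

Proof. We may assume $m\ge2$. Put $t=\bar\chi_A^{-2}$. For every basis $B$, the quadratic form
$$q_B(z)=\|z_B\|^2-t\|z\|^2$$
is positive semidefinite on $\mathrm{Im}\,A$. Choose a basis $B$ and a nonzero $v\in\mathrm{Im}\,A$ with $q_B(v)=0$, and write $q=q_B$. Then $v$ lies in the kernel of $q$, so $q(z+sv)=q(z)$ for all $s$.

Below, $i$ ranges over $B$ and $j$ over its complement. Let $u^i$ be the column of $AA_B^{-1}$ that belongs to $i$, and put $T_{ji}=u^i_j$. Every $z\in\mathrm{Im}\,A$ satisfies $z_j=\sum_iT_{ji}z_i$.

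Join $i$ and $j$ by an edge if $T_{ji}\ne0$. The resulting graph on $\{1,\ldots,m\}$ is connected, since otherwise the vectors $u^i$ would decompose $\mathrm{Im}\,A$. For an edge $ij$, replacing $i$ by $j$ in $B$ gives another basis. Evaluating its form at $z+sv$ yields
$$q(z)+(z_j+sv_j)^2-(z_i+sv_i)^2\ge0\qquad(z\in\mathrm{Im}\,A,\ s\in\Re). \tag{4}$$

First we determine the signs. Taking $z=0$ in (4) gives $|v_i|\le|v_j|$. If $v_j\neq0$, taking $z=u^i$ and $s=-T_{ji}/v_j$ gives
$$(1-T_{ji}v_i/v_j)^2\le q(u^i)=1-t\|u^i\|^2<1.$$
Thus on each edge either $v_i=v_j=0$ or $T_{ji}v_iv_j>0$. Since $v\ne0$ and the graph is connected, $v$ has no zero entry, and
$$F_{ij}:=t\,T_{ji}v_iv_j$$
is positive on every edge. It is zero for all other pairs.

Next we write $q$ as a sum of squares. Since $v$ is $q$-orthogonal to $u^i$, we have $(1-t)v_i=t\sum_jT_{ji}v_j$. Together with $v_j=\sum_iT_{ji}v_i$, this gives
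$$\sum_jF_{ij}=(1-t)v_i^2,\qquad \sum_iF_{ij}=t\,v_j^2. \tag{5}$$
Put $\lambda_{ij}(z)=z_i/v_i-z_j/v_j$. For $z\in\mathrm{Im}\,A$, it follows from (5) that
$$\sum_{i,j}F_{ij}\lambda_{ij}(z)^2=(1-t)\sum_iz_i^2+t\sum_jz_j^2-2t\sum_{i,j}T_{ji}z_iz_j=q(z). \tag{6}$$
By connectedness, the kernel of $q$ is therefore spanned by $v$. So we can choose $q$-orthonormal vectors $z^1,\ldots,z^{n-1}\in\mathrm{Im}\,A$.

Finally, the left side of (4) is a nonnegative polynomial in $s$ of degree at most two. Its discriminant is nonpositive, which simplifies to
$$(z_iv_j-z_jv_i)^2\le(v_j^2-v_i^2)\,q(z).$$
Equivalently, $\lambda_{ij}(z)^2\le(v_i^{-2}-v_j^{-2})\,q(z)$. Applying this to $z=\sum_l\lambda_{ij}(z^l)z^l$, we obtain
$$\sum_l\lambda_{ij}(z^l)^2\le v_i^{-2}-v_j^{-2}$$
on every edge. Now (6) and (5) give
$$n-1=\sum_lq(z^l)\le\sum_{i,j}F_{ij}(v_i^{-2}-v_j^{-2})=(1-t)n-t(m-n)=n-tm.$$
Hence $tm\le1$. □

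Equality holds for a column of ones. The number $\sqrt m$ also appears in the question of Goreinov, Tyrtyshnikov and Zamarashkin [6] on the *best* basis of a matrix. Nesterenko's series–parallel examples for that question [11] suggested the value in Theorem 3.1, which concerns the *worst* basis.

## 4 Analysis of the dependence on the effective ranks

We first estimate the change in the distribution on bases. We then apply the estimate to each component to obtain the bounds on the solutions.

### 4.1 Distributions

Write $a^+=\max\{a,0\}$.

**Lemma 4.1** *Let $B$ be a negatively associated random $n$-element subset of an $m$-element set. Let $h$ be a real function on that set with at most $p$ distinct values. Put $H=\sum_{e\in B}h_e$ and $N_\theta=|\{e\in B:h_e\ge\theta\}|$. Then $\mathrm{Cov}(H,N_\theta)\ge0$ for all $\theta$, and*
$$\mathbb E(H-\mathbb EH)^+\le\min\{n,\,m-n,\,p-1\}\cdot\max_\theta\mathrm{Cov}(H,N_\theta). \tag{7}$$

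Proof. Let $\theta_1>\cdots>\theta_{p'}$ be the values of $h$. For $1\le k<p'$ and $1\le j\le n$, put
$$S_k=\{e:h_e\ge\theta_k\},\qquad \gamma_k=\theta_k-\theta_{k+1}>0,\qquad I_{jk}=\mathbf 1\{|B\cap S_k|\ge j\}.$$
Then
$$N_{\theta_k}=\sum_jI_{jk},\qquad H=n\theta_{p'}+\sum_{j,k}\gamma_kI_{jk}. \tag{8}$$
Every $N_\theta$ is either constant or one of these $N_{\theta_k}$.

Any two of the indicators have nonnegative covariance. Indeed, let $k\le k'$. Then $I_{jk}$ is a nondecreasing function of $B\cap S_k$. Since $|B|=n$, the indicator $I_{j'k'}$ is a nonincreasing function of $B\setminus S_{k'}$. The set $S_k$ is disjoint from the complement of $S_{k'}$, so negative association gives
$$\mathrm{Cov}(I_{jk},I_{j'k'})\ge0. \tag{9}$$
With (8), this proves the first assertion.

Call a set $\Gamma$ of pairs $(j,k)$ a *chain* if the corresponding events are totally ordered by inclusion. For a chain, put $Y=\sum_{(j,k)\in\Gamma}\gamma_kI_{jk}$. This is a positive combination of indicators of nested events. Hence the event $\{Y>\mathbb EY\}$ is either empty or one of those events, say the one with indicator $I_{j_0k_0}$. In the latter case, (8) and (9) give
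$$\mathbb E(Y-\mathbb EY)^+=\mathrm{Cov}(Y,I_{j_0k_0})\le\mathrm{Cov}(H,I_{j_0k_0})\le\mathrm{Cov}(H,N_{\theta_{k_0}}).$$
In both cases, $\mathbb E(Y-\mathbb EY)^+\le\max_\theta\mathrm{Cov}(H,N_\theta)$.

The function $a\mapsto a^+$ is subadditive, and constant indicators do not affect $H-\mathbb EH$. It therefore suffices to partition the nonconstant indicators into few chains. There are three ways to do so.

- Fixing $j$ gives $n$ chains.
- Fixing $k$ gives at most $p-1$ chains.
- Fixing $u=|S_k|-j$ gives a chain, because the event is then $\{|S_k\setminus B|\le u\}$, which shrinks as $k$ grows. This event is impossible for $u<0$ and certain for $u\ge m-n$. So $m-n$ chains suffice.

Choosing the best of the three proves (7). □

**Theorem 4.1** *For all $d,d'>0$,*
$$\sum_B|\mu_d(B)-\mu_{d'}(B)|\le\min\{n,\,m-n,\,p-1\}\,\|\rho(d)-\rho(d')\|_1. \tag{10}$$

Proof. Along the path of Proposition 2.2, formula (2) gives
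$$\sum_B\Bigl|\frac{d}{ds}\mu_{d(s)}(B)\Bigr|=\mathbb E|H-\mathbb EH|=2\,\mathbb E(H-\mathbb EH)^+.$$
By Lemma 4.1 and (3), this is at most $2\delta\min\{n,m-n,p-1\}$. Integrate over $s$. □

For example, let $A$ be the reduced incidence matrix of a connected loopless graph with $n+1$ vertices, and let $p=m$. Then the $\ell_1$ distance between two weighted spanning tree distributions is at most $n$ times the $\ell_1$ distance between their edge marginals.

### 4.2 Solutions

We can now prove the main theorem. Put
$$\kappa=\min\{n,\ m-n,\ p-1,\ \bar\chi_A^2/2\}.$$

**Theorem 4.2** *Let $X,X'\in\mathcal X$ have effective ranks $\rho,\rho'$. For any seminorm $\nu$ on $\Re^n$ and any $b$, put $\Delta=\max_{B,B'}\nu(x_B-x_{B'})$. Then*
$$\nu(Xb-X'b)\le\tfrac12\,\kappa\,\Delta\,\|\rho-\rho'\|_1. \tag{11}$$
*In particular,*
$$\|X-X'\|\le\kappa\chi_A\|\rho-\rho'\|_1\le\tfrac12\chi_A\bar\chi_A^2\|\rho-\rho'\|_1, \tag{12}$$
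$$\frac{\|\rho-\rho'\|_1}{\min\{n,m-n\}}\le\|AX-AX'\|\le\kappa\bar\chi_A\|\rho-\rho'\|_1\le\tfrac12\bar\chi_A^3\|\rho-\rho'\|_1, \tag{13}$$
*where the first inequality in (13) is stated for $m>n$. The map $\rho$ is a bi-Lipschitz bijection from $\mathcal X$ onto the polytope $\mathcal Q$.*

Proof. By continuity, it suffices to prove (11) for $X=X(d)$ and $X'=X(d')$. Let $c$ be any vector with $|c^Tx|\le\nu(x)$ for all $x$, and put $f(B)=c^Tx_B$. By Proposition 3.1(c), we can write $f=\sum_Cf_C$, where $f_C$ depends only on $B\cap C$. Let $\mathrm{osc}$ denote the maximum of a function minus its minimum. Proposition 3.1(a) gives
$$\sum_C\mathrm{osc}\,f_C=\mathrm{osc}\,f\le\Delta.$$

Fix a point on the path of Proposition 2.2. Define $H_C$ and $N_{C,\theta}$ in the same way as $H$ and $N_\theta$, with $B\cap C$ in place of $B$. By independence and (3),
$$\sum_C\mathrm{Cov}(H_C,N_{C,\theta})=\mathrm{Cov}(H,N_\theta)\le\delta.$$
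Each $B\cap C$ is a negatively associated $n_C$-element subset of $C$. By Lemma 4.1, every term of this sum is nonnegative, so every term is at most $\delta$. The same lemma then gives
$$\mathbb E(H_C-\mathbb EH_C)^+\le\min\{n_C,\,m_C-n_C,\,p-1\}\,\delta\le\kappa\delta.$$
The last step uses $n_C\le n$, $m_C-n_C\le m-n$ and
$$\min\{n_C,m_C-n_C\}\le m_C/2\le\bar\chi_A^2/2,$$
which follows from Theorem 3.1 and Proposition 3.1(d).

If $Z$ has mean zero, then $|\mathbb E(f_CZ)|\le\mathrm{osc}(f_C)\,\mathbb EZ^+$. Hence, by (2) and independence,
$$\Bigl|\frac{d}{ds}\,c^TX(d(s))b\Bigr|=\Bigl|\sum_C\mathrm{Cov}(f_C,H_C)\Bigr|\le\kappa\delta\sum_C\mathrm{osc}\,f_C\le\kappa\delta\Delta.$$
Integrating over $s$ and maximizing over $c$ proves (11).

For $\nu(x)=\|x\|$ we have $\Delta\le2\chi_A\|b\|$. For $\nu(x)=\|Ax\|$ we have $\Delta\le2\bar\chi_A\|b\|$. This proves the upper bounds in (12) and (13).

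For the lower bound, let $M=A(X-X')$. Since $XA=X'A=I$, we have $MA=0$, so $\mathrm{rank}\,M\le\min\{n,m-n\}$. Let $\Sigma$ be the diagonal matrix whose entries on $E_i$ equal the sign of $\rho_i-\rho_i'$. Then
$$\|\rho-\rho'\|_1=\mathrm{tr}(\Sigma M)\le\mathrm{rank}(M)\,\|M\|.$$

Finally, $\rho(\mathcal X)$ is a compact subset of $\mathcal Q$ that contains its relative interior, so it equals $\mathcal Q$. Injectivity follows from (12). □

Taking for $X'$ the LLS operator, we obtain, for every choice of the weights,
$$\|x_{WLS}-x_{LLS}\|\le\kappa\chi_A\|b\|\sum_{i=1}^p|\rho_i-r_i|.$$
The same bound holds for the residuals with $\bar\chi_A$ in place of $\chi_A$. In the three-row example of Section 1, the sum equals $2/(M^2+2)$, so it detects the convergence that the gap misses.

## 5 Sharpness of the bounds

All our examples come from one problem. Fix $k\ge1$ and $0<\eta\le1$. The unknowns are $s_1,\ldots,s_k$, and we put $s_0=0$. There are $2k$ rows, given by the linear forms
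$$a_i=s_i-s_{i-1},\qquad c_i=\eta s_i\qquad(1\le i\le k).$$
The $k+1$ blocks are
$$\{a_1\},\ \{a_2,c_1\},\ \ldots,\ \{a_k,c_{k-1}\},\ \{c_k\}.$$
The vector $b$ is one in row $a_1$ and zero elsewhere. We take $D_i=I$ and $d_i^2=\varepsilon^i$, so the gap is $\varepsilon^{-1/2}$. Let $X_\varepsilon$ be the WLS operator and $X_0$ its LLS limit. All $O(\cdot)$ terms refer to $\varepsilon\to0$ with the other parameters fixed.

**Lemma 5.1** *(a) The values of $s_k$ in the solutions $X_\varepsilon b$ and $X_0b$ differ by $k\varepsilon\eta^2+O(\varepsilon^2)$.*

*(b) Up to $O(\varepsilon^2)$, the first diagonal block of $A(X_\varepsilon-X_0)$ is $-\varepsilon\eta^2$, the last is $\varepsilon\eta^2$, and each of the others is $\varepsilon\eta^2\,\mathrm{diag}(-1,1)$.*

Proof. Use the variables $y_i=s_i-s_{i-1}$ and list the rows as $a_1,\ldots,a_k,c_1,\ldots,c_k$. The matrix becomes $[I;T]$, where $T_{ij}=\eta$ for $i\ge j$ and $T_{ij}=0$ otherwise. The normal equations are $(I+KT)y=[I,K]\,b$, where $K_{ij}=\eta\varepsilon^{j-i+1}$ for $j\ge i$ and $K_{ij}=0$ otherwise. Since $K=\varepsilon\eta I+O(\varepsilon^2)$, in these variables
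$$X_\varepsilon=[I,O]+\varepsilon\eta\,[-T,I]+O(\varepsilon^2),\qquad A(X_\varepsilon-X_0)=\varepsilon\eta\begin{bmatrix}-T&I\\-T^2&T\end{bmatrix}+O(\varepsilon^2).$$
For our $b$, each $y_i$ changes by $-\varepsilon\eta^2+O(\varepsilon^2)$, which gives (a). For (b), read off the entries indexed by $a_i$ and $c_{i-1}$, noting that $(T^2)_{i-1,i}=0$. □

**Theorem 5.1** *(a) Let $m>n\ge1$ and $2\le p\le m$. Over the problems of this size, neither the factor $\min\{n,m-n,p-1\}$ in (10) nor the factor $\kappa$ in (11), with the Euclidean norm, can be replaced by a constant smaller than $\min\{n,m-n,p-1\}$.*

*(b) There are problems with blocks of at most two rows and with $\bar\chi_A$ arbitrarily large, in which a WLS operator $X$ and its LLS limit $X'\ne X$ satisfy*
$$\|X-X'\|\ge\tfrac1{100}\chi_A\bar\chi_A^2\|\rho-\rho'\|_1,\qquad \|AX-AX'\|\ge\tfrac1{100}\bar\chi_A^3\|\rho-\rho'\|_1.$$

Proof. (a) Let $k=\min\{n,m-n,p-1\}$ and $\eta<1$. In each two-row block, replace the rows by $(a_i\pm c_{i-1})/\sqrt2$. This orthogonal transformation commutes with the weights and fixes $b$, so the solutions do not change. It conjugates $\mathrm{diag}(-1,1)$ into a matrix with zero diagonal. By Lemma 5.1(b), the whole diagonal of $A(X_\varepsilon-X_0)$ now has $\ell_1$ norm $2\varepsilon\eta^2+O(\varepsilon^2)$.

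The equations of the new system are
$$s_1=1,\qquad s_i=(1\pm\eta)s_{i-1}\quad(2\le i\le k),\qquad s_k=0.$$
If a basis meets each of the first $k$ blocks, it has exactly one row in each of them, and $0<s_k\le(1+\eta)^k$. Otherwise it misses some block $i\le k$. Its equations then split into a system in $s_1,\ldots,s_{i-1}$ and a homogeneous system in $s_i,\ldots,s_k$, so uniqueness gives $s_k=0$. Use the variables $x=(\tau s_1,\ldots,\tau s_{k-1},s_k)$. For small $\tau>0$, the Euclidean diameter of the basic solutions satisfies $\Delta\le(1+\eta)^{k+1}$.

To reach the size $m\times n$, replace $c_k$ by $l=m-n-k+1$ copies of $c_k/\sqrt l$. Then add $n-k$ new unknowns, each with its own unit row. All these rows have right-hand side zero and are placed in the last block. The copies share the leverage of $c_k$ equally, and the unit rows always have leverage one. So the preceding estimates are unchanged.

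Now subdivide the $k+1$ blocks into $p$ blocks in any way. Both operators belong to the resulting set $\mathcal X$, and $\|\rho-\rho'\|_1\le2\varepsilon\eta^2+O(\varepsilon^2)$. If (11) held with a constant $\kappa'$, Lemma 5.1(a) would give $k\le\kappa'(1+\eta)^{k+1}$. Letting $\eta\to0$ shows that $\kappa'\ge k$.

The same conclusion holds for (10). Indeed, Proposition 2.1(a) gives
$$\|X(d)b-X(d')b\|\le\tfrac12\Delta\sum_B|\mu_d(B)-\mu_{d'}(B)|,$$
so (10) with a constant $\kappa'$ implies (11) with the same constant.

(b) Return to the problem of Lemma 5.1 with $\eta=1$. Divide the $k$ rows $a_1,c_1,\ldots,c_{k-1}$ by $\sqrt k$, and multiply their weights in the matrices $D_i$ by $\sqrt k$. This conjugates $AX$ by a diagonal matrix, so we still have $\|\rho-\rho'\|_1=2\varepsilon+O(\varepsilon^2)$. Use the variables $x_i=s_i/\sqrt k$ for $i<k$ and $x_k=s_k$.

A unit right-hand side in the new row $a_1$ corresponds to $\sqrt k\,b$ in the old problem. Moreover, $s_k$ is an entry of both $x$ and $Ax$. Hence Lemma 5.1(a) gives
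$$\min\{\|X_\varepsilon-X_0\|,\ \|AX_\varepsilon-AX_0\|\}\ge k^{3/2}\varepsilon-O(\varepsilon^2). \tag{14}$$

It remains to bound the condition numbers. Let $B$ be a basis and $z=Ax$. Join $i-1$ to $i$ when $a_i\in B$, for $2\le i\le k$. This partitions $\{1,\ldots,k\}$ into intervals $J$. For each interval, $B$ contains exactly one of the rows $a_1,c_1,\ldots,c_k$ whose unknown lies in that interval.

Let $\zeta_J^2$ be the sum of $z_e^2$ over the rows of $B$ that belong to $J$. Then $\sum_J\zeta_J^2=\|z_B\|^2$. For $i\in J$, the number $s_i$ is a linear combination of these $z_e$, with one coefficient at most $\sqrt k$ and at most $k-1$ coefficients equal to $\pm1$. Therefore $s_i^2\le2k\zeta_J^2$. We now sum over the rows.

- The rows $a_1,c_1,\ldots,c_k$ contribute at most $2\max_is_i^2\le4k\|z_B\|^2$ to $\|z\|^2$. The same bound holds for $\|x\|^2$.
- The rows $a_i\notin B$ with $i\ge2$ join neighboring intervals. Each contributes at most $2s_{i-1}^2+2s_i^2$. Each interval has two ends, so their total is at most $8k\|z_B\|^2$.
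- The remaining rows lie in $B$ and contribute at most $\|z_B\|^2$.

Thus $\chi_A\le2\sqrt k$ and $\bar\chi_A^2\le13k$. It follows that $\chi_A\bar\chi_A^2\le26k^{3/2}$ and $\bar\chi_A^3<47k^{3/2}$. Together with (14), this proves both inequalities for small $\varepsilon$. Finally, the basis $\{a_1,\ldots,a_k\}$ shows that $\bar\chi_A\ge\sqrt k$, so $\bar\chi_A$ is unbounded. □

Part (a) includes the case $p=m$. Part (b) uses blocks of two rows, and we do not know whether the exponent 3 in (13) can be lowered when every block is a single row.
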